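# Sliding thresholds make bistable plastic feed-forward networks with shared noise critical

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable propagation of localized activity through a deep network with Hebbian synapses has been found to require fine tuning. We prove that the neurons can do this tuning themselves. We consider one-dimensional layers of rate neurons with excitatory plastic synapses and two stable uniform activity levels. Each layer receives a bounded noise, shared by its neurons, whose range exceeds the effect of one synapse. Gain function and learning rule may change from layer to layer within uniform bounds.

If the mean number of neurons activated by a localized stimulus stays between two positive constants, the network is critical. The response reaches depth $n$ with probability of order $n^{-1/2}$ and exceeds total size $s$ with probability of order $s^{-1/3}$. Any small uniform shift of the thresholds leads to exponential extinction or to a positive probability of survival. A local sliding threshold enforces the required bounds if stimulus and set points are large enough and its range includes both growth and decay. For identical layers and suitable extended stimuli, the thresholds converge to the unique critical value.

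## Introduction

Correlation-based plasticity amplifies the activity that drives it, which makes stable feed-forward structures hard to maintain [1]. Grytskyy, Diesmann and Helias [2] studied this problem in a layered network of rate neurons with local connections and a Hebbian rule. In a diffusion approximation they found bumps of arbitrary width that pass unchanged from layer to layer. These dissipative solitons exist only when an effective potential $Q$ has two minima of equal depth. Otherwise activity decays or explodes. This leaves the question of how a network could reach such a state when each neuron observes only its own activity and no two layers are alike.

Homeostasis is the natural candidate. Sliding thresholds occur in classical learning models [3, 4], and synaptic scaling compensates heterogeneity in simulated bump attractors [5]. Self-organized criticality of neural activity has been analyzed in mean-field and branching descriptions [6, 7] and simulated in deep networks [8]. Di Santo et al. [9] proposed, from simulations and scaling arguments, that feedback can hold a bistable medium at phase coexistence, with avalanches in the class of compact directed percolation. The exponents of this class are known from solvable automata [10, 11] and also occur in a directed sandpile [12]. Rigorous results on self-tuning include the mean-field model of Cerf and Gorny [13]. We know of no such result for a spatially organized network of nonlinear rate neurons.

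Here we prove one for the discrete network of [2], extended to general excitatory learning rules and unequal layers. We assume uniform bistability and add a bounded noise shared within each layer. For $K$ inputs per neuron, a noise amplitude of order $1/K$ suffices. The main finding is that homeostasis need not be accurate: any mechanism that keeps the mean response between two positive constants produces the critical exponents. We then show that a local threshold rule with sufficient range does so. Neither step uses a diffusion approximation or an energy function.

## Results

### Model definition

The neurons of each layer occupy the positions $x\in\mathbb Z$. Each receives input from the $K=2k+1\ge3$ nearest neurons of the preceding layer. As in [2], a stimulus is held until the synapses have equilibrated.

Let $w_n(s,r)$ be the equilibrium weight in layer $n$ for postsynaptic rate $s$ and presynaptic rate $r$. The rule of [2] gives $w=w_0+(\gamma/\alpha)sr$. Layer $n$ has a gain function $f_n$ with inverse $\check f_n$, a threshold $\theta_n$ and a background current $\eta_n$. With $G_n(s,r)=\check f_n(s)-Kr\,w_n(s,r)$, the rates solve
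$$
\frac1K\sum_{|y|\le k}G_n\big(r_n(x),r_{n-1}(x+y)\big)=\eta_n-\theta_n. \tag{1}
$$

Fix disjoint compact intervals $I_-<I_0=[a,b]<I_+$ with convex hull $I=[\underline r,\bar r]$. The thresholds lie in $\Theta=[\theta_{\min},\theta_{\max}]$ and the noise in $[-\sigma,\sigma]$, so the right side of (1) lies in $H=[-\sigma,\sigma]-\Theta$. The $G_n$ form an arbitrary sequence in a compact subset of $C^1(I^2)$. **Throughout, we assume the following for every member $G$ of this set.**

**(A1) Excitation.** On $I^2$ we have $\partial_1G>0$ and $\partial_2G<0$.

**(A2) Bistability.** Put $q(r)=G(r,r)$. For each $h\in H$, the equation $q(r)=h$ has exactly three solutions in $I$, one in the interior of each of $I_-,I_0,I_+$. The sum $\partial_1G+\partial_2G$ is positive on $I_\pm^2$ and negative on $I_0^2$.

**(A3) Noise.** The $\eta_n$ are independent, with a common density lying between two positive constants on $[-\sigma,\sigma]$. Moreover $2\sigma>\kappa$, where
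$$
\kappa=K^{-1}\max_{G,s,r,r'}|G(s,r)-G(s,r')|
$$
is the largest effect of one synapse.

These conditions persist when $H$ is slightly enlarged. They are checked below for the parameters of [2].

We call a rate *low* if it is at most $a$, *active* if it exceeds $a$, and *high* if it is at least $b$. A *stimulus of half-width $S$* is a profile $r_0$ with a constant high value on $|x|\le S$ and a constant low value elsewhere. Let $N_n$ be the number of active neurons in layer $n$. The lifetime and size of the response are
$$
T=\inf\{n:N_n=0\},\qquad \Sigma=\sum_{n\ge0}N_n.
$$

For homeostasis, the stimulus is presented at all positions at equal rates, with fresh noise in each presentation. Neuron $x$ of layer $n$ is then active with a frequency proportional to
$$
\nu_n(x)=\sum_z\mathbb P\big(r_n(x)>a\text{ when the stimulus is centered at }z\big).
$$
Its threshold is slow and follows the averaged rule
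$$
\dot\theta_n(x)=\nu_n(x)-\rho_n,\qquad\text{stopped at the ends of }\Theta, \tag{2}
$$
where $\rho_n$ is a set point. If the thresholds are uniform within each layer, then $\nu_n(x)=\mathbb EN_n$.

The range $\Theta$ must allow activity both to spread and to retreat. Let $\bar U$ be the step equal to $\bar r$ on $x\le0$ and to $a$ on $x>0$. For this input, let $D_n$ be the mean position of the rightmost active neuron in layer $n$. The range condition is:

**(R)** There are $v,C>0$ such that, for all $j\le n$, we have $D_n-D_j\ge v(n-j)-C$ when all thresholds equal $\theta_{\min}$, and $D_n-D_j\le-v(n-j)+C$ when all equal $\theta_{\max}$.

Positive constants $c,C$ may change from line to line. They depend only on the data in the hypotheses in force. The symbol $\asymp$ denotes upper and lower bounds up to such constants, and $\mathcal F_j$ is generated by the input and $\eta_1,\dots,\eta_j$.

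### Criticality without fine tuning

**Theorem 1.** *Let $\theta_n\in\Theta$ be any deterministic sequence. Suppose that for one stimulus $\mathbb EN_n$ stays between two positive constants for all $n\ge0$.*

*(i) For this stimulus and all $n,s\ge1$,*
$$
\mathbb P(T>n)\asymp n^{-1/2},\qquad \mathbb P(\Sigma>s)\asymp s^{-1/3}.
$$

*(ii) For this stimulus and all small $\delta>0$, lowering every threshold by $\delta$ gives $\mathbb P(T=\infty)\ge c\delta$. Raising every threshold by $\delta$ gives $\mathbb P(T>n)\le Ce^{-c\delta^2n}$.*

*(iii) For every stimulus, uniformly in its half-width $S$,*
$$
\mathbb E\max_{t\le n}(N_t-N_0)^2\le Cn.
$$
*In particular, it survives $cS^2$ layers with probability at least $1/2$.*

**Theorem 2.** *Assume (R). There is a constant $\rho_0$ with the following property. Let $2S+1\ge\rho_0$, and let $\rho_n\ge\rho_0$ be any bounded sequence. From arbitrary initial thresholds in $\Theta$, rule (2) converges in each layer to a unique equilibrium, which is uniform within the layer. The resulting network satisfies the hypothesis of Theorem 1.*

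For identical layers there is a single critical threshold. The next result concerns extended stimuli, with regulation of the mean rate in place of the activation frequency.

**Theorem 3.** *Assume (R) and $G_n=G$. At constant threshold $\theta$, the velocity $v(\theta)=\lim D_n/n$ exists and has a unique zero $\theta_c$.*

*Let $r_0\in I^{\mathbb Z}$ be shift-invariant in law and independent of the noise. Suppose it almost surely contains arbitrarily long high runs and arbitrarily long low runs. Let $\rho$ lie strictly between $I_-$ and $I_+$. Let $\theta_n$ be the equilibrium of $\dot\theta_n=\mathbb Er_n(0)-\rho$, stopped at the ends of $\Theta$. Then $\theta_n\to\theta_c$.*

### Elementary properties of a layer

Write $F_hu$ for the output of a layer with input $u$ and right side $h$ in (1). By (A1) and $q(\underline r)<h<q(\bar r)$, this is a well-defined map of $I^{\mathbb Z}$. It is increasing and Lipschitz in $u$ and $h$, and it commutes with shifts and reflection. For small $\epsilon$,
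$$
u\le u'+\epsilon\quad\Longrightarrow\quad F_hu\le F_{h+C\epsilon}u'. \tag{3}
$$

On constant profiles, (A2) gives $F_ha\le a-c$ and $F_hb\ge b+c$. Thus an entirely low layer is followed only by low layers. High constants enter $I_+$, and low constants enter $I_-$, after a bounded number of layers. Both intervals are invariant, and on them the slope $-\partial_2G/\partial_1G$ is at most some $\lambda<1$. Two high constants, or two low constants, driven by the same currents are therefore within $C\lambda^t$ after $t$ layers.

Moving the window in (1) by one site changes the left side by at most $\kappa$. Hence
$$
F_{h+\kappa}u(x)\ge F_hu(x\pm1). \tag{4}
$$
Later layers preserve this ordering. Raising one current by $\kappa$ therefore makes every later profile dominate both unit shifts of its former value.

Let $\ell_n$ be the number of active neurons at positions $x\ge0$.

**Lemma 1.** *For every stimulus, $j\le n$ and $m\ge1$,*
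$$
\mathbb P(\ell_n=m\mid\mathcal F_j)\le C(n-j+1)^{-1/2}\,\mathbf 1_{T>j}.
$$
*For every input independent of the noise, $\mathbb E|r_n(1)-r_n(0)|\le Cn^{-1/2}$.*

*Proof.* We use the Erdős–Sperner argument with a Bernoulli decomposition [14, 15]. By (A3), $\eta_t$ can be generated so that, with a fixed positive probability, it equals $\zeta_t+\kappa B_t$. Here $\zeta_t$ is uniform on $[-\sigma,\sigma-\kappa]$ and $B_t$ is an independent fair bit. Condition on everything except the $M$ bits used in layers $j+1,\dots,n$.

By (4), raising a bit strictly increases a nonzero $\ell_n$. So $\{\ell_n=m\}$ is an antichain in $\{0,1\}^M$. By Sperner's theorem an antichain has at most $\binom M{\lfloor M/2\rfloor}$ elements, and hence probability at most $C(M+1)^{-1/2}$. Averaging over the binomial variable $M$ proves the first bound.

The events $\{r_n(0)\le s<r_n(1)\}$ and $\{r_n(1)\le s<r_n(0)\}$ are also antichains. Integration over $s$ proves the second bound. ∎

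### Shape of edges and bumps

An *edge* is a nonincreasing profile that is high far to the left and low far to the right. Its position $X(u)$ is its last active site. For a small constant $\delta_0$, call an edge *steep* if $u(x)-u(x+1)\ge\delta_0$ whenever $u(x)\in(a,b)$.

**Lemma 2.** *For small enough $\delta_0$, the following holds for every sequence of admissible currents. Steep edges remain steep. The response to a stimulus is even, is nonincreasing on $x\ge0$, and satisfies*
$$
r_n(x)-r_n(x+1)\ge\delta_0\qquad\text{if }x\ge C\text{ and }r_n(x)\in(a,b).
$$
*Consequently, both kinds of profile have at most $C$ values in $(a,b)$, and $X$ and $\ell_n$ change by at most $C$ per layer.*

*Proof.* Put $d(x)=u(x)-u(x+1)$, $s=F_hu(x)$ and $s'=F_hu(x+1)$. Subtracting the two equations (1) and using the mean value theorem gives
$$
s-s'=\frac{\mu}{K}\big(u(x-k)-u(x+k+1)\big)=\frac\mu K\sum_{|y|\le k}d(x+y), \tag{5}
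$$
where, for intermediate values $\tilde r,\tilde s$,
$$
\mu=\frac{-\partial_2G(s',\tilde r)}{K^{-1}\sum_y\partial_1G(\tilde s,u(x+y))}\in[c,C].
$$
This proves the monotonicity claims, since $|x-k|\le x+k+1$ for $x\ge0$.

Suppose that $u$ is nonincreasing on $[x-k,x+k+1]$, that $s\in(a,b)$, and that $s-s'<\delta_0$. By (5), $u$ varies by at most $C\delta_0$ on this window. Since $F_ha\le a-c$ and $F_hb\ge b+c$, all its values there lie in $(a,b)$ if $\delta_0$ is small. By (A2) and equicontinuity, also $\mu\ge\mu_0>1$. For a steep edge, (5) would then give $s-s'\ge\delta_0$, a contradiction. Thus steepness is preserved.

For a stimulus, put $\psi(x)=\min\{1,(x-k)^+/L\}$. For large $L$,
$$
\frac{\mu_0}K\sum_{|y|\le k}\psi(x+y)\ge\psi(x).
$$
Indeed, $\psi$ is convex on the window when $x\le L$, and is at least $1-2k/L$ on it otherwise. We claim that $r_n(x)-r_n(x+1)\ge\delta_0\psi(x)$ whenever $x\ge0$ and $r_n(x)\in(a,b)$. This is vacuous for $n=0$ and follows from monotonicity for $x<k$. For $x\ge k$, either the difference is at least $\delta_0$, or the preceding paragraph and (5) give the induction step.

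The last assertions follow because rates are bounded and high or low regions lose at most $k$ sites at each end per layer. ∎

### Motion of an edge

Edges with different shapes might drift apart. The next lemma bounds this effect uniformly in depth.

Fix a final layer $n$. For a steep edge $u$ placed in layer $j\le n$, let $Z_j(u)$ be its mean position in layer $n$.

**Lemma 3.** *For any thresholds in $\Theta$ and steep edges $u,u'$:*

*(a) $Z_j(u)=X(u)+D_n-D_j+O(1)$.*

*(b) If $j<n$ and $u\le u'+\epsilon$ with $\epsilon$ small, then $Z_j(u)\le Z_j(u')+C\epsilon$.*

*(c) For $j<n$, the final position differs from $Z_j(u)$ by more than $y$ with probability at most $2e^{-cy^2/(n-j)}$.*

*(d) Lowering all thresholds by a small $\delta$ increases $D_n-D_j$ by at least $c\delta(n-j)-C$.*

*Proof.* Let $\underline U$ equal $b$ on $x\le0$ and $\underline r$ on $x>0$, and put
$$
\Gamma=\max_{j\le n}\big(Z_j(\bar U)-Z_j(\underline U)\big)<\infty.
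$$
Every steep edge lies between $\underline U(\cdot-X(u)+C)$ and $\bar U(\cdot-X(u))$. Hence
$$
|Z_j(u)-X(u)-Z_j(\bar U)|\le\Gamma+C. \tag{6}
$$
The function $z(h)=Z_{j+1}(F_hu')$ is nondecreasing. By (6), its total increase is at most $C(\Gamma+1)$. The current $h$ has a bounded density, so (3) gives, under the hypothesis of (b),
$$
Z_j(u)-Z_j(u')\le\mathbb E\big[z(h+C\epsilon)-z(h)\big]\le C\epsilon(\Gamma+1). \tag{7}
$$

Drive $\bar U$ and $\underline U$ through $t$ layers with the same currents. Their images satisfy
$$
\bar U_t(x)\le\underline U_t(x-2kt)+C\lambda^t.
$$
For $x>kt$, this holds because $\bar U_t(x)$ is the orbit of $a$, which is close to the lowest orbit. For $x\le kt$, it holds because $\underline U_t(x-2kt)$ is the orbit of $b$, which is close to the highest orbit.

Apply (7) in layer $j+t$ if $j+t<n$, and use the bounded displacement per layer otherwise. We obtain
$$
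\Gamma\le Ct+C\lambda^t(\Gamma+1).
$$
A large fixed $t$ gives $\Gamma\le C$. Now (7) proves (b). Averaging (6) over the response to $\bar U$ in layer $j$ gives $D_n=D_j+Z_j(\bar U)+O(1)$, and (a) follows.

Along the orbit $u_t$ of an edge, $Z_t(u_t)$ is a martingale. Its increments are bounded by (a) and Lemma 2. Azuma's inequality gives (c).

For (d), lower the thresholds one at a time. The corresponding function $z$ satisfies $z(h+\kappa)\ge z(h)+1$ by (4). The lower bound on the density gives
$$
\mathbb E[z(h+\delta)-z(h)]\ge c\int_0^\delta\big[z(\sigma-\theta+s)-z(-\sigma-\theta+s)\big]\,ds\ge c\delta. \tag{8}
$$
Sum over layers $j+1,\dots,n$ and use (a). ∎

By (a), the difference $D_n-D_j$ depends, up to a bounded error, only on layers $j+1,\dots,n$.

### Motion of a bump

The two edges of a narrow bump interact. Lemma 1 limits the time a bump can spend in this state. Put $Y_t=\ell_t-D_t$, and note that $N_t=(2\ell_t-1)^+$.

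**Lemma 4.** *For any thresholds in $\Theta$, any stimulus and $j<n$,*
$$
\mathbb E\Big[\max_{j\le t\le n}(Y_{t\wedge T}-Y_{j\wedge T})^2\,\Big|\,\mathcal F_j\Big]\le C(n-j)\mathbf 1_{T>j}. \tag{9}
$$

*Proof.* Let $\hat r_t(x)=r_t(\max\{x,0\})$. By Lemma 2, this is a steep edge once $\ell_t$ exceeds a constant $L_1$. Define $V_t=Z_t(\hat r_t)-D_n$ in that case, and $V_t=Y_t$ otherwise. By Lemma 3(a), $V_t=Y_t+O(1)$, so $V_t$ has bounded increments.

Suppose $\ell_t$ is large, and let $i=\min\{t,\lfloor c\ell_t\rfloor\}$ with $c$ small. By Lemma 2, layer $t-i$ is high on $|x|\le k(i+1)$. If $i=t$, it is constant there. In either case, comparison with high constants gives
$$
r_t(0)-r_t(k)\le Ce^{-c\ell_t}.
$$
The image of $\hat r_t$ under the next layer is therefore uniformly within $Ce^{-c\ell_t}$ of $\hat r_{t+1}$. Lemma 3(b) and the martingale property of $Z$ imply
$$
\big|\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\big|\le Ce^{-c\ell_t},\qquad t\le n-2.
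$$
After increasing $C$, this also holds for bounded $\ell_t$.

Thus the stopped increment of $Y$ is a martingale with bounded increments, plus an error of at most
$$
C\Big(1+\sum_{t=j}^{n-1}e_t\Big),\qquad e_t=e^{-c\ell_t}\mathbf 1_{\ell_t>0}.
$$
Doob's inequality bounds the martingale. Lemma 1 gives $\mathbb E[e_{t'}\mid\mathcal F_t]\le C(t'-t+1)^{-1/2}$ for $t'\ge t$. Hence
$$
\mathbb E\Big[\Big(\sum_te_t\Big)^2\Big|\,\mathcal F_j\Big]\le C\sum_{j\le t\le t'<n}\frac1{\sqrt{(t-j+1)(t'-t+1)}}\le C(n-j).\qquad∎
$$

We will use the following consequence. Suppose $T>j$ and $D_t-D_j\ge v(t-j)-C$, with $v>0$, on a finite or infinite stretch of layers starting at $j$. Then
$$
\mathbb P\Big(\ell_t\ge\tfrac12\big(\ell_j+v(t-j)\big)\text{ throughout the stretch}\,\Big|\,\mathcal F_j\Big)\ge1-\frac C{\ell_j}. \tag{10}
$$
Indeed, for large $\ell_j$, failure requires $|Y_{t\wedge T}-Y_j|>(\ell_j+v(t-j))/4$ for some $t$. By (9) on dyadic ranges of $t-j$, this has probability at most $C\sum_i2^i/(\ell_j+v2^i)^2\le C/\ell_j$.

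### Power laws from bounded activity

*Proof of Theorem 1.* Put $\pi_n=\mathbb P(T>n)$. By hypothesis, $c\le\mathbb E\ell_n\le C$.

*Upper bound on the lifetime.* Lemma 1 and Markov's inequality give, for every $L>0$,
$$
\pi_{2n}\le CLn^{-1/2}\pi_n+C/L.
$$
Taking $L$ to be a small multiple of $\sqrt n$ yields $\pi_{2n}\le\frac12\pi_n+Cn^{-1/2}$. Iteration along powers of two gives $\pi_n\le Cn^{-1/2}$.

*Lower bound on the lifetime.* Apply (9) on dyadic intervals and use the upper bound:
$$
\|Y_{n\wedge T}\|_{L^2}\le C+C\sum_{2^i<n}(2^i\pi_{2^i})^{1/2}\le Cn^{1/4}. \tag{11}
$$
By the Cauchy–Schwarz inequality,
$$
|\mathbb E\ell_t-D_t\pi_t|\le Cn^{1/4}\pi_t^{1/2},\qquad t\le n. \tag{12}
$$
Fix a small $\epsilon\in(0,1)$ and suppose $\pi_n\le\epsilon n^{-1/2}$. Let $t_0\ge1$ be the first layer with $\pi_{t_0}\le\epsilon n^{-1/2}$. For $t_0\le t\le n$, (12) gives $D_t\ge c/\pi_t$. A bump that dies in layer $t$ has $Y_T=-D_t$. So (11) implies
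$$
C\sqrt n\ge\sum_{t=t_0}^n(\pi_{t-1}-\pi_t)D_t^2
\ge c\sum_{t=t_0}^n\frac{\pi_{t-1}-\pi_t}{\pi_{t-1}\pi_t}
=c\Big(\frac1{\pi_n}-\frac1{\pi_{t_0-1}}\Big).
$$
Since $1/\pi_{t_0-1}\le\sqrt n/\epsilon$, we conclude that $\pi_n\ge cn^{-1/2}$.

*Other stimuli.* Equations (11) and (12) now give
$$
|D_n|\le C\sqrt n,\qquad \mathbb E\ell_n^2\le C\sqrt n. \tag{13}
$$
The sequence $D_n$ and the constant in (9) do not depend on the stimulus. The first bound in (13), together with (9), therefore proves (iii).

*Size.* By Markov's inequality,
$$
\mathbb P(\Sigma>n^{3/2})\le\pi_n+n^{-3/2}\sum_{t\le n}\mathbb EN_t\le Cn^{-1/2}.
$$
Conditionally on $T>n$, the sum $\sum_{n<t\le2n}N_t$ has mean at least $cn^{3/2}$. By (13), its conditional second moment is at most $Cn^3$. The Paley–Zygmund inequality gives $\mathbb P(\Sigma>cn^{3/2})\ge cn^{-1/2}$. This completes (i).

*Lowered thresholds.* Mark the perturbed network by a prime and use the same noise, so that $T'\ge T$. Put $n=\lceil A\delta^{-2}\rceil$, with $A$ large. Lemma 3(d) and (13) give $D'_t-D'_n\ge c\delta t$ for all $t>2n$. Death in such a layer requires $Y'_n-Y'_t\ge c\delta t$. By (9) on dyadic intervals,
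$$
\mathbb P(2n<T'<\infty\mid\mathcal F_n)\le C\sum_{i\ge1}\frac{2^in}{(\delta2^in)^2}\le\frac CA.
$$
For a large fixed $A$, it follows that $\mathbb P(T'=\infty)\ge\pi_{2n}-C\pi_n/A\ge c\delta$.

*Raised thresholds.* Now $D'_n\le C\sqrt n-c\delta n$. The stimulus lies below $\bar U(\cdot-S)$, and a surviving bump is active at the origin. Survival therefore requires the edge started from $\bar U$ to end at a position at least $-S$. Lemma 3(c) gives the bound in (ii) for $n\ge C\delta^{-2}$. For smaller $n$ it is trivial. ∎

### Sliding thresholds keep the activity bounded

*Proof of Theorem 2.* Suppose the earlier layers are at equilibrium, and let $m(\theta)$ be $\mathbb EN_n$ as a function of the threshold of layer $n$. It is continuous because the noise has a density. It is nonincreasing, and the computation (8), applied to the number of active neurons, shows that it is strictly decreasing wherever it is positive. So $\dot\theta=m(\theta)-\rho_n$, stopped at the ends of $\Theta$, has a unique equilibrium that attracts all initial values.

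If the earlier thresholds only converge uniformly to their equilibria, (3) gives
$$
m(\theta_n(x)+o(1))\le\nu_n(x)\le m(\theta_n(x)-o(1))
$$
uniformly in $x$. Convergence follows by induction over the layers. At equilibrium,
$$
\mathbb EN_n>\rho_n\ \Rightarrow\ \theta_n=\theta_{\max},\qquad
\mathbb EN_n<\rho_n\ \Rightarrow\ \theta_n=\theta_{\min}. \tag{14}
$$

For the upper bound, let $j\le n$ be the last index with $j=0$ or $\mathbb EN_j\le\rho_j$. Layers $j+1,\dots,n$ have threshold $\theta_{\max}$. By comparison, $\ell_n\le\ell_j+X^+$, where $X$ is the final position of $\bar U$ placed in layer $j$. Condition (R) and Lemma 3(a,c) give $\mathbb EX^+\le C$. Thus $\mathbb EN_n$ is bounded.

For the lower bound, let $j\le n$ be the last index with $j=0$ or $\mathbb EN_j\ge\rho_j$. Layers $j+1,\dots,n$ have threshold $\theta_{\min}$. By (R) and (10), there is a constant $L$ such that, on $\{\ell_j\ge L\}$, we have $\ell_n\ge\ell_j/2$ with conditional probability at least $1/2$. This constant depends on neither $S$ nor the set points. Hence
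$$
\mathbb E\ell_n\ge\tfrac14(\mathbb E\ell_j-L)\ge\tfrac14(\rho_0/2-L),
$$
and $\rho_0=4L$ suffices. ∎

### Convergence to the critical threshold

*Proof of Theorem 3.* At constant threshold, Lemma 3(a) gives $D_{j+n}=D_j+D_n+O(1)$. Hence $D_n=nv(\theta)+O(1)$. Each $D_n$ is continuous in $\theta$, so $v$ is continuous. It is strictly decreasing by Lemma 3(d). By (R), it has a unique zero $\theta_c$, which lies in the interior of $\Theta$.

*Separation into two levels.* By Lemma 1, for fixed $t$, the rate $r_{n+t}(0)$ differs by $o(1)$ in $L^1$ from the orbit of the constant $r_n(0)$.

Start two constant orbits at the same point of $I_0$, with noise $\sigma/2$ in one and $-\sigma/2$ in the other. While both remain in $I_0$, (A2) makes their distance grow by at least $c$ per layer. After a bounded number of layers, the upper orbit is high or the lower one is low. By monotonicity, the actual noise removes any constant from $I_0$ in bounded time with probability at least $c$, whatever the thresholds.

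It follows that the distance of $r_n(0)$ from $I_-\cup I_+$ tends to zero in probability. Also, $p_n=\mathbb P(r_n(0)>a)$ satisfies $p_{n+1}-p_n\to0$.

*The active fraction determines the threshold.* Let $m_\pm(\theta)$ be the stationary mean rates of the constant orbits in $I_\pm$. They are continuous and strictly decreasing. Let $\vartheta(p)\in\Theta$ be the equilibrium threshold for the mean rate $pm_+(\theta)+(1-p)m_-(\theta)$. Then $\vartheta$ is nondecreasing, and there is $p_c\in(0,1)$ such that $\vartheta(p)-\theta_c$ has the sign of $p-p_c$.

We claim that $\theta_n\to\vartheta(p)$ along any subsequence on which $p_n\to p$. Pass to a further subsequence such that $\theta_{n+j}\to t_j$ for all $j\in\mathbb Z$. Independently of the noise, choose $I_+$ with probability $p$ and $I_-$ otherwise. Let $R_j$ and $R'_j$ be the unique two-sided constant orbits in the chosen interval for the currents $\eta_j-t_j$ and $\eta_j-\vartheta(p)$. By the preceding step and contraction, $\mathbb Er_{n+j}(0)\to\mathbb ER_j$. Both orbits therefore satisfy the analogue of (14) with set point $\rho$.

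Put $\Lambda_j=R_j-R'_j$. If $t_j>\vartheta(p)$, then $\mathbb ER_j\ge\rho\ge\mathbb ER'_j$. Monotonicity and contraction give
$$
\mathbb E\Lambda_j^-\le\mathbb E\Lambda_j^+\le\lambda\,\mathbb E\Lambda_{j-1}^+.
$$
The case $t_j<\vartheta(p)$ is symmetric, and in the case of equality both parts contract. So the bounded two-sided sequence $\max\{\mathbb E\Lambda_j^+,\mathbb E\Lambda_j^-\}$ contracts by $\lambda$ at every step. It must vanish, which forces $t_j=\vartheta(p)$ and proves the claim.

*Feedback.* Fix $\epsilon>0$. By the claim, there is $\theta'<\theta_c$ such that $p_t\le p_c-\epsilon$ implies $\theta_t\le\theta'$ for large $t$. Consider a stretch $j<t\le n$ of such layers. For fixed $S$, layer $j$ is high on $[-S,S]$ with probability $p_j-o(1)$. Comparison with the constant threshold $\theta'$ and (10) give
$$
p_n\ge p_j-C/S-o(1),
$$
where $o(1)\to0$ as $j\to\infty$, uniformly in the length of the stretch.

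No such stretch is infinite. Layer $j$ contains arbitrarily long high runs, and their growth under (10) would force $p_n\to1$. Every late maximal stretch therefore starts from $p_j>p_c-\epsilon$. Letting $S\to\infty$ gives $\liminf p_n\ge p_c-\epsilon$.

The assumptions are invariant under $r\mapsto-r$, $h\mapsto-h$, which exchanges high and low. Since low regions expand with velocity $-v(\theta)$, the same argument gives $\limsup p_n\le p_c+\epsilon$. Hence $p_n\to p_c$ and $\theta_n\to\theta_c$. ∎

### The Hebbian rule

For the rule of [2], condition (R) follows from their potential $Q$.

**Proposition 4.** *Let $G(s,r)=\check f(s)-Kw_0r-K(\gamma/\alpha)sr^2$, with $w_0,\gamma/\alpha\ge0$, belong to the family. Suppose that for some $h_*\in H$ the potential $Q(r)=\int^r(q-h_*)$ has two minima of equal depth. If $|G_n-G|\le\Delta$ for all $n$ and*
$$
\theta_{\min}<-h_*-\sigma-\Delta,\qquad \theta_{\max}>-h_*+\sigma+\Delta,
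$$
*then (R) holds. If $G_n=G$, then also $|\theta_c+h_*|\le\sigma$.*

*Proof.* Normalize $Q$ to vanish at its minima $r_\pm$. Following the Lyapunov construction for parallel dynamics [16], put
$$
e(s,r)=Q(s)+Q(r)+\frac{Kw_0}2(s-r)^2+\frac{K\gamma}{4\alpha}(s^2-r^2)^2.
$$
This function is symmetric and nonnegative, with $\partial_1e=G-h_*$. Thus $F_{h_*}u(x)$ minimizes the uniformly convex function $s\mapsto\sum_{|y|\le k}e(s,u(x+y))$.

Let $u_t$ be the orbit of the step from $r_+$ to $r_-$ under $F_{h_*}$. The finite sum $\sum_{|x-y|\le k}e(u_{t+1}(x),u_t(y))$ decreases in each step by at least $c\|u_{t+2}-u_t\|_{\ell^2}^2$. These squared norms are therefore summable.

Let $\Psi$ be zero below $a$, one above $b$, and linear between. By Lemma 2,
$$
\sum_x\big[\Psi(u_t(x))-\Psi(u_0(x))\big]=X(u_t)+O(1),
$$
and only boundedly many terms change in two layers. The Cauchy–Schwarz inequality gives $|X(u_t)|\le C\sqrt t$.

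At threshold $-h_*-\sigma-\Delta$, every layer dominates $F_{h_*}$, so $D_n-D_j\ge-C\sqrt{n-j}-C$. Lemma 3(d) then gives the first half of (R). The second half is symmetric. For $G_n=G$, the same comparison gives $v(-h_*-\sigma)\ge0\ge v(-h_*+\sigma)$. ∎

As an illustration, take the parameters of Figure 2 in [2], with $\alpha=1$. Then $K=41$, $Kw_0=K\gamma=0.99$ and, to four decimals,
$$
\check f(r)=0.6+\frac1{3.6}\ln\frac{r+0.1112}{0.9642-r}.
$$
Choose $I_-=[-0.05,0.1]$, $I_0=[0.4,0.7]$ and $I_+=[0.93,0.96]$. The values of $q$ at the six endpoints are approximately $-0.13$, $0.11$, $0.11$, $-0.12$, $-0.17$ and $0.31$. Direct numerical evaluation gives (A1) and (A2) on $H=[-0.1,0.1]$, with $\kappa<0.046$ and $|h_*|<10^{-3}$. The assumptions and (R) thus hold with $\sigma=0.025$ and $\Theta=[-0.075,0.075]$. They persist under sufficiently small $C^1$ changes of gain and learning rule, chosen separately in each layer.

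## Discussion

Under assumptions (A1)–(A3), stable propagation needs no precise choice of parameters. The sliding range must include growth and decay, and the stimulus and set points must exceed a fixed size. The trained network then lies on the boundary between extinction and survival. It also carries untrained bumps of width $S$ over a number of layers at least of order $S^2$, compared with order $S$ in the subcritical regime of [2]. For identical Hebbian layers, the critical threshold agrees with the criterion of [2] to within the noise amplitude.

The exponents $1/2$ and $1/3$ are those of compact directed percolation, the class proposed in [9] for self-organized coexistence. For sums of independent variables, a relation between survival probability and mean surviving height is known for boundaries that move more slowly than the fluctuations [17]. Here the random-walk behavior has to be derived from the nonlinear network, and the bound on the drift is itself a consequence of bounded activity.

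Fronts of bounded width in time-dependent bistable media were constructed by Shen [18]. The feedback in Theorem 3 resembles wave pinning by a conserved quantity [19]. Convergence under a constraint on the mean is not automatic: it can fail for bistable units coupled only through that constraint [20].

The proofs use the order-preserving nature of excitation and the equivalence of positions within a layer. They do not cover inhibition, two-dimensional layers, weight disorder within a layer, or independent noise in each neuron. They also exclude noise weaker than one synapse, where lattice pinning [21] may intervene. The power laws are established up to constant factors, for the stimulus whose mean response is regulated, and Theorem 3 gives no rate of convergence.
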